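# A SHORT PROOF OF THE LI–OSHER MEDIAN FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Osher showed that $E(x)=\sum_{i=1}^n w_i|x-u_i|+F(x)$ is minimized at the median of $2n+1$ explicit numbers, provided that the $w_i$ are nonnegative and $F$ is strictly convex and differentiable with $F'$ bijective. We prove this by a single count, which shows that, away from the points $u_i$, the slope of $E$ is negative to the left of the median and positive to its right. The proof uses no subdifferentials, no prior existence of a minimizer, and no separate treatment of ties. The same count yields their extension to convex terms with finitely many nondifferentiable points, their recursion for the median, and their growth estimate.

**Key words.** Median formula, convex optimization, $\ell_1$ minimization, TV denoising.

**AMS subject classifications.** 90C25, 94A08.

## 1. Introduction

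For an odd number of real data, the classical identity

$$\arg\min_{x\in\mathbb R}\sum_{i=1}^{2n+1}|x-a_i|=\operatorname{median}\{a_1,\dots,a_{2n+1}\}$$

has a quick explanation: the sum falls until $x$ reaches the median and rises afterwards.

Motivated by soft thresholding [2] and by the Rudin–Osher–Fatemi (ROF) model [3], Li and Osher [1] found a median formula that allows nonnegative weights and an additional strictly convex term with bijective derivative. It is Theorem 2.1 below; see [4] for a later use. Their proof starts from the minimizer, distinguishes whether it lies between the data points or on a possibly repeated data point, and ranks it in each case with the help of auxiliary energies. For a quadratic added term, Nassif, Richard, Ferrari and Sayed [5] derived a formula with $2n+1$ branches from the subdifferential; see also [6].

We show that the quick explanation works for the Li–Osher formula too. The one observation needed is that *the median lies between any point $x$ other than a data point and the minimizer of the smooth piece of the energy that is active at $x$.*

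The combinatorics behind this observation is old. Medians of data padded with auxiliary values, and their expressions by maxima and minima, appear in the work of Kandel and Byatt [7] on fuzzy expectations and of Moulin [8] on voting. Jennings, Laraki, Puppe and Varloot [9] also describe such medians as crossing points of monotone curves. Our count is a form of the elementary inequalities underlying these representations, and we claim no novelty for it as a fact about medians. The contribution is to apply it at an arbitrary smooth point of the energy instead of at the minimizer, which removes the case analysis. No result from these papers is assumed.

## 2. The main theorem

Let $u_1\le\dots\le u_n$ be real numbers, and put $u_0=-\infty$, $u_{n+1}=+\infty$. We study

$$E(x)=\sum_{i=1}^n w_i|x-u_i|+F(x),\qquad x\in\mathbb R, \tag{2.1}$$

and, as in [1], we write

$$W_k=-\sum_{i\le k}w_i+\sum_{i>k}w_i,\qquad k=0,\dots,n.$$

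The median of a list of $2n+1$ entries is the middle entry after sorting, repetitions included. Thus it is at most $t$ if $n+1$ entries are at most $t$, and at least $t$ if $n+1$ entries are at least $t$.

**THEOREM 2.1** (Li and Osher [1]). *Let $w_1,\dots,w_n\ge0$, and let $F:\mathbb R\to\mathbb R$ be strictly convex and differentiable, with $F':\mathbb R\to\mathbb R$ bijective. Put $p_k=(F')^{-1}(W_k)$. Then $E$ has exactly one minimizer, namely*

$$m=\operatorname{median}\{u_1,\dots,u_n,p_0,\dots,p_n\}. \tag{2.2}$$

*Proof.* Since $F'$ is strictly increasing and $W_0\ge\dots\ge W_n$, we have $p_0\ge\dots\ge p_n$. Take any $x$ other than the $u_i$, say $u_k<x<u_{k+1}$. Then

$$E'(x)=F'(x)-W_k=F'(x)-F'(p_k). \tag{2.3}$$

The $n+1$ entries $u_1,\dots,u_k,p_k,\dots,p_n$ are at most $\max\{x,p_k\}$, and the $n+1$ entries $u_{k+1},\dots,u_n,p_0,\dots,p_k$ are at least $\min\{x,p_k\}$. Hence

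$$\min\{x,p_k\}\le m\le\max\{x,p_k\}. \tag{2.4}$$

So $x>m$ forces $p_k\le m<x$ and $E'(x)>0$, while $x<m$ forces $p_k\ge m>x$ and $E'(x)<0$. As $E$ is continuous and only finitely many points were excluded, $E$ is strictly decreasing on $(-\infty,m]$ and strictly increasing on $[m,\infty)$. □

**REMARK 2.1.** This is the whole proof. Apart from the definition of the median, it uses only the monotonicity of $F'$ and the mean value theorem. Repeated $u_i$ produce empty intervals, from which no $x$ is ever drawn. Zero weights produce repeated $p_k$, which the count allows. We never ask whether $m$ is one of the $u_i$, so nothing corresponds to the longer Case 2 of [1]. Existence and uniqueness of the minimizer come out as conclusions.

Inequality (2.4) used only the orderings of the two lists, so it remains true when some $p_k$ are infinite. This gives the more general formula of [1] as well.

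To state it, recall that a strictly convex function $G:\mathbb R\to\mathbb R$ either has a minimizer or is strictly monotone. In the monotone case we set $\arg\min G=-\infty$ if $G$ increases and $\arg\min G=+\infty$ if $G$ decreases. In every case $G$ strictly decreases to the left of $\arg\min G$ and strictly increases to its right.

**THEOREM 2.2** (cf. [1, Theorem 2.2]). *Let $J:\mathbb R\to\mathbb R$ be convex and differentiable outside $u_1<\dots<u_n$, and let $F:\mathbb R\to\mathbb R$ be strictly convex. For $k=0,\dots,n$, let $\tilde J_k$ be a differentiable convex function on $\mathbb R$ that equals $J$ on $(u_k,u_{k+1})$, and suppose that $\tilde J_0'\le\dots\le\tilde J_n'$. Put*

$$p_k=\arg\min(\tilde J_k+F)\in[-\infty,+\infty],$$

*and define $m$ by (2.2). If $m$ is finite, it is the unique minimizer of $J+F$. Otherwise $J+F$ has no minimizer.*

*Proof.* Write $G_k=\tilde J_k+F$. If $p_k<p_{k+1}$, then between these points $G_k$ would strictly increase and $G_{k+1}$ would strictly decrease. This is impossible, because $G_{k+1}-G_k=\tilde J_{k+1}-\tilde J_k$ is nondecreasing. Thus $p_0\ge\dots\ge p_n$, and (2.4) holds for all $x\in(u_k,u_{k+1})$.

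On this interval $J+F=G_k$. If part of the interval lies to the right of $m$, then $p_k\le m$ by (2.4), so $J+F$ strictly increases on that part. If part lies to the left of $m$, then $p_k\ge m$, so $J+F$ strictly decreases on that part. Being finite and convex, $J+F$ is continuous. It therefore strictly decreases on $\{x\in\mathbb R:x\le m\}$ and strictly increases on $\{x\in\mathbb R:x\ge m\}$, which proves both assertions. □

**REMARK 2.2.** Suitable $\tilde J_k$ always exist. Following [1], continue $J$ past each finite endpoint of $(u_k,u_{k+1})$ along its one-sided tangent taken from inside the interval. The result is convex and differentiable, and for $k<n$,

$$\tilde J_k'\le J'_-(u_{k+1})\le J'_+(u_{k+1})\le\tilde J_{k+1}'.$$

An infinite median can occur: for $J(x)=|x|$ and $F(x)=2x+e^x$, these extensions give $p_0=p_1=m=-\infty$.

The two lists in the proof of Theorem 2.1 also justify the recursion by which [1] evaluates the median. The resulting min–max identity is of the kind found in [7, 8].

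**THEOREM 2.3** (cf. [1, Theorem 2.3]). *Let $u_1\le\dots\le u_n$ and $p_0\ge\dots\ge p_n$. Set $T_0=p_0$ and $T_k=\min\{T_{k-1},\max\{u_k,p_k\}\}$ for $k=1,\dots,n$. Then $T_n$ is the median (2.2), which is thus found with $2n$ comparisons.*

*Proof.* Unwinding the recursion gives $T_n=\min_{0\le k\le n}\max\{u_k,p_k\}$. For each $k$, the $n+1$ entries $u_1,\dots,u_k,p_k,\dots,p_n$ are at most $\max\{u_k,p_k\}$, so $m\le T_n$.

Now let $k$ be the number of entries among $u_1,\dots,u_n$ that are at most $m$. Then $p_k\le m$, since otherwise the $n+1$ entries $u_{k+1},\dots,u_n,p_0,\dots,p_k$ would all exceed $m$. Hence $T_n\le\max\{u_k,p_k\}\le m$. □

## 3. Applications

**3.1. Updating one pixel in ROF.** For $F(x)=\lambda|x-f|^\alpha$ with $\lambda>0$ and $\alpha>1$, Theorem 2.1 applies with

$$p_k=f+\operatorname{sign}(W_k)\left(\frac{|W_k|}{\alpha\lambda}\right)^{1/(\alpha-1)}.$$

Taking $\alpha=2$ and four unit weights recovers the update used in [1] for the anisotropic ROF model. With the four neighboring values $u_1,\dots,u_4$ held fixed, the best value of a pixel with observed intensity $f$ is

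$$\operatorname{median}\Big\{u_1,u_2,u_3,u_4,\ f+\tfrac2\lambda,\ f+\tfrac1\lambda,\ f,\ f-\tfrac1\lambda,\ f-\tfrac2\lambda\Big\}. \tag{3.1}$$

This concerns a single pixel. As noted in [1, Remark 3.2], repeated updates can stall before reaching the minimizer for the whole image.

**3.2. Estimating the energy decrease.** The gain from one update is bounded below in [1, Lemma 3.1] by a second case analysis. The bound is an instance of a standard inequality of convex optimization, and it can be read off from (2.4).

**LEMMA 3.1.** *Under the hypotheses of Theorem 2.1, for every $x\in\mathbb R$,*

$$E(x)-E(m)\ge F(x)-F(m)-F'(m)(x-m). \tag{3.2}$$

*In particular, if $F(x)=\lambda(x-f)^2$ with $\lambda>0$, then $E(x)-E(m)\ge\lambda(x-m)^2$.*

*Proof.* Let $H(x)=\sum_i w_i|x-u_i|+F'(m)x$. For $u_k<x<u_{k+1}$ we have $H'(x)=F'(m)-F'(p_k)$. By (2.4), this is nonnegative when $x>m$ and nonpositive when $x<m$. Since $H$ is continuous, $H(x)\ge H(m)$ for all $x$, which is (3.2) rearranged. For the quadratic $F$, the right side of (3.2) equals $\lambda(x-m)^2$. □

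## 4. Conclusion

The Li–Osher formula, under its original hypotheses, follows from one derivative (2.3) and one count (2.4). The count depends only on the orderings of the $u_i$ and the $p_k$. For this reason it also proves the piecewise differentiable version, the recursion and the growth estimate, without distinguishing whether the minimizer is a data point.
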